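# The Price of Trust in Smart Proofs: An Optimal Settlement Rule and Two Thresholds for the Stake

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPRIG protocol of Carré, Gabriel, Hongler, Lacerda and Capano aims to certify a proof without formalizing it: the author puts money at stake, and skeptics pay to have lemmas expanded. How large must the stake be? We study this question for proof trees of depth $L$ with $N=k^L$ machine-level steps. In our model, skeptics share a free, noisy impression of each published lemma. Honest authors do not manipulate these impressions, while a dishonest author controls them everywhere except along her flawed branch.

Under SPRIG's settlement rule, with bounties that cover the work of answering, any total stake below $(N-1)/2$ leaves an equilibrium in which every false claim is accepted. We propose that skeptics take turns, and that a successful skeptic recover all his bounties. For every stake and every information structure in our framework, this rule exactly minimizes the worst-case error among mechanisms that use no subsidy, let skeptics abstain, and always accept and reimburse honest authors. One rational skeptic suffices.

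For independent impressions, we then determine the optimal stake. It is bounded in $L$ if the Rényi divergence of order $1/2$ between flawed and valid lemmas exceeds $\log k$. It is $L^{1/(1-\theta)}$, up to logarithmic factors, if the divergence equals $\log k$ at some order $\theta\in[1/2,1)$. It is $N^{1-D_1/\log k+o(1)}$ if the Kullback–Leibler divergence $D_1$ is at most $\log k$.

## 1. Introduction

### 1.1. Trust without Formalization

A referee reads a proof sketch, notices which lemmas look doubtful, and asks about those. SPRIG [1] turns this practice into a market. A claimer backs her proof with a stake. A skeptic pays a bounty to have a lemma split into sublemmas, and may continue down to the level where a machine decides. A question left unanswered costs the claimer her stake.

If the stake can pay for a complete formalization, it is no surprise that false claims can be kept out. The promise of SPRIG is that much less should do, because a mathematician can judge a large proof tree from a small part of it [1, §1.2.5]. The equilibrium analysis in [1, §4] does not test this promise. It has two levels and one skeptic, who has no signal of his own and never has to locate the flaw. Three questions remain:

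- Can the parameters be tuned, as suggested in [1, §3.2.3], to defeat the *Evasive Prover*, who hides a bad lemma among valid but suspicious-looking decoys?
- What is the best mechanism for this task?
- How good must the skeptics' intuition be for a small stake to secure a long proof?

### 1.2. Main Results

We answer these questions in the model of Section 2. There, impressions are free and common to all skeptics, honest claimers do not obfuscate, and skeptics have no liquidity constraint. The unit of money is the cost of answering one question.

- **Tuning is not enough** (Proposition 3). With question-by-question settlement and bounties that cover the work, decoys force a stake of order $N$, however sharp the skeptics are.
- **Joint settlement is optimal** (Theorem 4). Skeptics take turns, and the one who defeats the claim recovers all his bounties. No unsubsidized mechanism that fully protects honest claimers and lets skeptics abstain has a smaller worst-case error at the same stake. The rule uses no knowledge of the information structure.
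- **The optimal stake has three phases** (Theorem 5). For independent impressions, it is bounded, polynomial in $L$, or a power of $N$. We find both thresholds and both exponents.

The results allow the dishonest claimer to be malicious. The same three phases hold for worst-case Nash equilibria when she is rational (Proposition 6).

### 1.3. Earlier Work

#### 1.3.1. Debate

The Evasive Prover is an instance of the obfuscated arguments problem [3] for debate [2], and Proposition 3 is that observation in economic form. The protocols of [4, 5] avoid obfuscation for *stable* arguments, whose conclusions tolerate errors in some subclaims. A mathematical proof is a conjunction, which is the least stable case: the black-box lower bound of [5] is then of order $N$. We measure how much fallible intuition about intermediate lemmas is needed to escape this barrier.

#### 1.3.2. Dispute Mechanisms

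A verifier who expects honesty has little reason to check [6], and a cheater may recover her deposit by challenging herself [7]. Theorem 4 accounts for both effects, given a fixed order of turns. Reimbursing the winner of a dispute is an old idea in litigation [9], and it also appears in fraud proofs [8]. Our contribution is its exact optimality in the present setting.

#### 1.3.3. Search in Noisy Trees

Our two thresholds are analogues of the cutoff rate and the capacity in sequential decoding. The tradeoff between search effort and miss probability that we use goes back to that theory [10, 11]. The Kullback–Leibler threshold also governs the detection of a planted path in a tree [12], and related thresholds arise in search with faulty advice [13]. Our problem differs in two ways: an adversary chooses every signal off the path, and the searcher pays only for searches that fail. The polynomial phase comes from these two features. We borrow Page's CUSUM statistic [14] and standard branching random walk tools [15, 16].

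### 1.4. Outline

- Section 2 describes the model, the protocol and the competing mechanisms.
- Section 3 discusses attacks and explains the thresholds informally.
- Section 4 states the results, and Section 5 gives consequences and open questions.
- The Appendix contains all proofs.

## 2. The Protocol

### 2.1. Proofs and Impressions

A claim of proof is a complete $k$-ary tree of depth $L$, with $k\ge2$ and $N=k^L$ leaves. The root is the theorem and the other nodes are lemmas. Each lemma $v$ carries an *impression* $\omega_v$ in a finite set $\mathcal Y$, for instance "routine" or "doubtful". We also call impressions *labels*.

A *question* may be asked at the root, or at a child of an answered node. Only Claimer answers, and each answer costs her $1$.

- Answering an internal node publishes its children, whose impressions everyone then sees.
- Answering a leaf means giving a machine-level proof of it.

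A question left unanswered is called a *catch*.

There are finitely many risk-neutral skeptics. Claimer is honest or dishonest, with probability $1/2$ each, and only she knows which. An *information structure* specifies the following.

- An honest Claimer posts her claim and answers every question. Her labeling $\omega$ has a law $\mathbf P$, with expectation $\mathbf E$. She learns the impression of a lemma only when she writes it.
- A dishonest Claimer privately learns a random type $Y$ from a finite set, and decides whether to post. If she does, she chooses a pair $(\omega,f)$ from a nonempty set $F(Y)$. Here $f$ is a leaf that she cannot answer, and the path to $f$ is the *flawed branch*.

A dishonest Claimer may randomize and may give up at any time. She may also choose lazily, fixing the impression of a lemma, and whether it is flawed, only when she publishes it.

#### 2.1.1. The Independent Structure

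Let $P\neq Q$ be laws of full support on $\mathcal Y$. In the *independent structure*:

- under $\mathbf P$, the impressions are i.i.d. with law $P$;
- the type $Y=(Y_1,\dots,Y_L)$ is i.i.d. with law $Q$;
- $F(Y)$ consists of all pairs $(\omega,f)$ whose flawed branch reads $Y_1,\dots,Y_L$.

Thus a dishonest Claimer knows in advance how conspicuous her flaw will be. She cannot change this, but she can place the flaw anywhere and give every other lemma any appearance.

### 2.2. SPRIG with Joint Settlement

The protocol has one parameter, the stake $S$.

1. Claimer posts her claim and locks $S$.
2. The skeptics take one turn each, in a fixed order. During his turn, a skeptic asks as many new questions as he likes, one at a time. He locks a bounty of $1$ for each.
3. If he obtains a catch, the claim is rejected. He receives $S$ and **recovers all his bounties**.
4. If he ends his turn without a catch, his bounties go to Claimer.
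5. A claim that survives every turn is accepted, and the stake is returned.

In the original protocol, a validated answer earns its bounty even if the theorem is defeated elsewhere. Step 3 removes this payment.

### 2.3. Admissible Mechanisms

A *mechanism* is a finite extensive game with perfect recall, played if Claimer posts. It may involve messages, chance moves and questions, and its rules may depend on the published impressions. It ends with a verdict and net transfers. If Claimer does not post, all payoffs are zero.

**Definition 1.** A mechanism is *admissible with stake $S$* if it has the following properties.

- *No subsidy.* The transfers sum to at most zero.
- *Limited liability.* Claimer never pays more than $S$.
- *Safety.* There is a prescribed way for Claimer to send messages, depending only on the play so far. Whenever she follows it and answers all $T$ questions asked, her claim is accepted and she receives at least $T$.
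- *Free abstention.* Each skeptic has a passive strategy under which he never pays anything.

An honest Claimer follows the prescription. SPRIG with joint settlement is admissible.

Each strategy of the dishonest Claimer induces a game among the skeptics, whose payoffs are their transfers. The *error* of a mechanism is the supremum, over her strategies and over the Nash equilibria of the induced game, of
$$\Pr(\text{a claim is posted and accepted}\mid\text{Claimer is dishonest}).$$

## 3. Informal Game Theoretic Discussion

### 3.1. Attacks

We revisit the attacks listed in [1, §3.2].

- **The Carpet-Bomber and the Nitpicker** can delay an honest claim, but they pay for all the work they request.
- **The Sandbagger and the Plagiarist** do not arise, since only Claimer answers.
- **The Misleader** may stage debates with accomplices. They cannot take the stake during another skeptic's turn.
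- **The Evasive Prover** is the real difficulty. Under the original rule, each decoy costs the skeptic a bounty. Under joint settlement, decoys cost him nothing if he persists until he finds the flaw. A large number of decoys also tells him that persisting is safe, because honest proofs rarely look that way.

### 3.2. Why Two Thresholds

Suppose that flawed lemmas look suspicious enough for their branch to be followed. Now and then the branch has an innocent-looking stretch, which we call a dip. For a certain $\theta\in(0,1)$, a dip of log-likelihood depth $b$ has probability about $e^{-(1-\theta)b}$, and hides the branch among about $e^{\theta b}$ valid look-alikes.

A skeptic who tolerates dips deeper by $x$ multiplies his bounties by $e^{\theta x}$. He multiplies his chance of forfeiting them by $e^{-(1-\theta)x}$.

- If $\theta<1/2$, the product decreases. He can respond to decoys by searching more widely, and a bounded stake is enough.
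- If $\theta\ge1/2$, searching more widely does not lower his expected loss. Over $L$ levels there is typically a dip with $e^{(1-\theta)b}\approx L$, and a single decoy branch conceals where it occurred. This leaves $Le^{\theta b}\approx L^{1/(1-\theta)}$ places to look.

The second threshold is reached as $\theta\to1$. Beyond it, an impression supplies less information than the $\log k$ needed to select a child.

## 4. Equilibrium Analysis

### 4.1. Model Setup

An *audit* is a possibly randomized rule for asking questions, based on the impressions seen so far. It stops at the first catch, or earlier if it chooses. Let $T$ be the number of questions it asks.

Let $\chi$ be a strategy of a dishonest Claimer facing an audit. We write $\mathbf P_\chi$ and $\mathbf E_\chi$ for the resulting law and expectation, and $|\chi|$ for the probability that she posts. If she does not post, then $T=0$ and there is no catch.

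**Definition 2.** The strategy $\chi$ is *shielded at stake $S$* if every audit satisfies
$$S\,\mathbf P_\chi(\text{catch})\le \mathbf E_\chi[T;\ \text{no catch}]+\mathbf E[T].\tag{4.1}$$
We set $\varepsilon^*(S)=\sup\{|\chi|:\chi\text{ is shielded at stake }S\}$.

The function $\varepsilon^*$ is nonincreasing. By linearity, it suffices to check (4.1) for deterministic audits.

### 4.2. The Optimal Mechanism

**Proposition 3.** *Consider the independent structure, for any $P$ and $Q$, under the original settlement rule of SPRIG. Let $\beta_0$ be the bounty on a leaf question, and let $\sigma$ be the sum of all stakes along a branch. If $\sigma\le\beta_0(N-1)/2$, then the error is $1$.*

Covering the work of an answer requires $\beta_0\geq1$, so the original rule needs a total stake of order $N$.

**Theorem 4.** *For every information structure as in Section 2.1 and every $S>0$:*

1. *Every admissible mechanism with stake $S$ has error at least $\varepsilon^*(S)$.*
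2. *In SPRIG with joint settlement, a dishonest Claimer obtains acceptance with probability at most $\varepsilon^*(S)$ whenever at least one skeptic plays a best response. She and the other skeptics may use arbitrary strategies.*

*In particular, joint settlement has the least error among admissible mechanisms with stake $S$.*

### 4.3. The Price of Trust

For $\varepsilon\in(0,1)$, the *price of trust* is
$$S_L(\varepsilon)=\inf\{S:\varepsilon^*(S)\le\varepsilon\}.$$
By Theorem 4, it is the infimum of the stakes at which some admissible mechanism has error at most $\varepsilon$. The Rényi and Kullback–Leibler divergences are
$$D_s=\frac1{s-1}\log\sum_yQ(y)^sP(y)^{1-s}\quad(0\le s<1),\qquad D_1=\sum_yQ(y)\log\frac{Q(y)}{P(y)}.$$
The map $s\mapsto D_s$ is continuous and strictly increasing on $[0,1]$, with $D_0=0$.

**Theorem 5.** *Consider the independent structure. Fix $k,P,Q$ and $\varepsilon\in(0,1)$, and let $L\to\infty$. There are constants $c,C>0$, independent of $L$, such that:*

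1. *If $D_{1/2}>\log k$, then $1\le S_L(\varepsilon)\le C$.*
2. *If $D_{1/2}\le\log k<D_1$, and $\theta\in[1/2,1)$ solves $D_\theta=\log k$, then*
$$c\,L^{1/(1-\theta)}(\log L)^{-C}\le S_L(\varepsilon)\le C\,L^{1/(1-\theta)}(\log L)^2.$$
*Below the lower bound, every admissible mechanism has error $1$.*
3. *If $D_1\le\log k$, then $S_L(\varepsilon)=N^{1-D_1/\log k+o(1)}$.*

### 4.4. Rational Claimers and the Length of Debates

Now suppose, as in [1], that acceptance brings a fixed benefit $B>0$. The dishonest Claimer becomes a player, whose payoff is her benefit plus her transfer minus her number of answers.

**Proposition 6.**

1. *Consider a Nash equilibrium of this game in an admissible mechanism, and let $a$ be the probability that a dishonest Claimer obtains acceptance. An honest claim then receives at most $Ba$ questions on average. It is pushed to the machine level with probability at most $Ba/(L+1)$.*
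2. *The bounds of Theorem 5 on the least stake of an admissible mechanism remain true if the error is defined as the supremum of $a$ over these equilibria.*

### 4.5. Discussion of the Assumptions

- **Honest claimers do not obfuscate.** Under joint settlement they would gain nothing by doing so, since bounties exactly cover their work. Spiteful obfuscation of valid proofs can be included in $\mathbf P$. Theorem 4 then still applies, but Theorem 5 does not.
- **Skeptics read for free and can lock many bounties.** Against heavy obfuscation, our audits may question the whole tree. Each bounty locked then obliges Claimer to do one unit of work or concede.
- **The criterion is the worst Nash equilibrium.** The upper bounds therefore hold under any refinement. The lower bound in the polynomial phase exhibits a bad Nash equilibrium, and we do not claim that it survives refinements.

## 5. Applications and Outlook

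### 5.1. How Good Must a Referee Be?

Let $k=2$, and suppose that a skeptic misjudges each lemma independently with probability $q<1/2$. Then $D_{1/2}=-\log(4q(1-q))$ and $D_1=(1-2q)\log\frac{1-q}q$. With rounded thresholds, we obtain:

| Error rate $q$ | Stake under joint settlement | Stake under the original rule |
|---|---|---|
| below $0.146$ | bounded | $\Omega(N)$ |
| between $0.146$ and $0.223$ | polynomial in $\log N$ | $\Omega(N)$ |
| above $0.223$ | a power of $N$ (about $N^{0.51}$ at $q=0.3$) | $\Omega(N)$ |

The first transition is a jump: at the threshold itself, the price is already $L^{2+o(1)}$.

### 5.2. Open Questions

The price of trust remains to be determined when skeptics have different private impressions, pay to read, or have limited funds. It would also be useful to allow simultaneous turns and third-party answers, as the original protocol does, while keeping Theorem 4.

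## 6. Conclusion

In the model studied here, the promise of SPRIG holds once bounties are settled jointly. A bounded stake and one rational, fallible skeptic can secure proofs of any length, provided that his intuition clears an explicit threshold. With weaker intuition the stake must grow, first polynomially and then exponentially in the depth, and no admissible mechanism does better.

## Appendix A. Game-Theoretic Analysis

### A.1. Proof of Proposition 3

The dishonest Claimer always posts and gives every lemma of depth $t$ the impression $Y_t$. She chooses $f$ uniformly and answers every question except $f$. We show that it is an equilibrium for all skeptics to ask nothing.

A deviating skeptic gains nothing from an honest claim. From a dishonest claim he collects at most $\sigma$, and only if he asks $f$. He loses $\beta_0$ for every other leaf he asks.

The impressions say nothing about $f$. So, given $Y$ and his own coins, he follows a fixed list of $m\le N$ leaves until he meets $f$. He meets it with probability $m/N$. The expected number of answered leaves is at least
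$$\sum_{j=1}^m\Big(1-\frac jN\Big)\ge\frac mN\cdot\frac{N-1}2 .$$
His expected payoff is therefore nonpositive. ∎

### A.2. Proof of Theorem 4

**Part 1.** Let $\chi$ be shielded. Let the dishonest Claimer play $\chi$ and send the prescribed messages, and let all skeptics be passive.

Passive skeptics pay nothing and there is no subsidy, so Claimer cannot receive a positive transfer. By safety, no question is then asked. Every posted claim is accepted, and all transfers are zero.

Suppose that one skeptic deviates. His strategy, the other passive strategies, the prescribed messages and the chance moves together define an audit. His transfer is at most minus Claimer's transfer. It is thus at most $S$ after a catch, and at most $-T$ otherwise. By (4.1), his expected payoff is nonpositive. So passivity is an equilibrium, and the error is at least $|\chi|$.

**Part 2.** Suppose that skeptic $i$ plays a best response. Define a strategy $\chi$ against audits as follows.

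- Knowing her type, Claimer privately simulates the protocol under the given strategies, up to the end of $i$'s turn.
- She posts if and only if the simulated claim was posted and has survived.
- She treats the audit as a continuation of $i$'s turn. Questions already answered in the simulation receive the same answers.

The probability of acceptance in the protocol is at most $|\chi|$. It remains to show that $\chi$ is shielded.

Fix an audit. Let $i$ deviate by running it from the root at the moment when he would have ended his turn, reusing published answers for free. His payoff is settled within his turn, so later play does not affect it. It changes as follows.

- On an honest claim, he loses at most $T$ more.
- On a dishonest claim that has survived so far, he gains at least $S$ if the audit obtains a catch. Otherwise he loses at most $T$ more.
- In all other cases nothing changes.

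Every honest claim reaches the end of his turn, so the first item costs at most $\mathbf E[T]$ on average. Since the deviation is not profitable, (4.1) holds. ∎

The upper bounds in Theorem 5 will come from the following consequence of Definition 2.

**Lemma 7.** *Suppose that an audit has $\mathbf E[T]\le W$ and that, for every $\chi$,*
$$\mathbf P_\chi(\text{catch})\ge\delta(|\chi|-\eta),\qquad\mathbf E_\chi[T;\ \text{no catch}]\le U,$$
*where $\delta>0$. Then $\varepsilon^*(S)\le\eta+(U+W)/(\delta S)$.*

*Proof.* Insert the three bounds in (4.1). ∎

## Appendix B. Upper Bounds in Theorem 5

### B.1. Notation

Constants $c,C>0$ may change from line to line and never depend on $L$. Write $|v|$ for the depth of $v$. Set
$$\xi(y)=\log\frac{Q(y)}{kP(y)},\qquad\varphi(s)=\log\Big(k\sum_yP(y)e^{s\xi(y)}\Big)=(1-s)(\log k-D_s).$$
Let $X_v$ be the sum of $\xi(\omega_u)$ along the path to $v$, with $X_{\rm root}=0$.

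Suppose that $D_1>\log k$. Let $\theta\in(0,1)$ solve $D_\theta=\log k$, and put $\alpha=1-\theta$. The function $\varphi$ is strictly convex and vanishes at $\theta$ and at $1$. Hence $\varphi<0$ on $(\theta,1)$, and $\varphi'(\theta)<0$. Moreover,
$$R(y)=kP(y)e^{\theta\xi(y)}=Q(y)e^{-\alpha\xi(y)}\tag{B.1}$$
is a probability law, under which $\xi$ has mean $\varphi'(\theta)$.

### B.2. The Suspicious Subtree

For $b>0$, define a score by $h_{\rm root}=b$ and
$$h_v=\min\{b,\ h_{{\rm parent}(v)}+\xi(\omega_v)\}.$$
Let $A_b$ be the set of nodes $v$ such that the score is positive along the whole path to $v$, including at $v$. An audit can explore $A_b$, since membership is known as soon as a node is published.

**Lemma 8.** *Assume $D_1>\log k$. Let $s\in(\theta,1)$ and $r=e^{\varphi(s)}<1$.*

*(a) The event that the flawed branch leaves $A_b$ by depth $t$ depends only on $Y$, and has probability at most $te^{-\alpha b}$.*

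*(b) $\mathbf P(A_b\text{ reaches depth }t)\le e^{sb}r^t$.*

*(c) $\mathbf E\exp\big(\tfrac14(1-r)^2e^{-sb}|A_b|\big)\le2$.*

*In particular, for all large $b$ and all $x>0$,*
$$\mathbf P\big(|A_b|>x\,b^2e^{\theta b}\big)\le2e^{-cx}.\tag{B.2}$$

*Proof.* (a) The branch leaves $A_b$ by depth $t$ exactly when $\xi(Y_{i+1})+\dots+\xi(Y_j)\le-b$ for some $0\le i<j\le \min(t,L)$. Fix $i$. By (B.1), the exponential of $-\alpha$ times this sum is a mean-one martingale in $j$. Apply the maximal inequality and sum over $i$.

(b) Put $g_v=e^{sh_v}\mathbf 1_{v\in A_b}$, so that $1\le g_v\le e^{sb}$ on $A_b$. A child $w$ of $v$ has $g_w\le g_ve^{s\xi(\omega_w)}$. Given the labels down to $v$, the sum of $g_w$ over the children therefore has mean at most $rg_v$. Iterate, and use Markov's inequality.

(c) Let $\lambda=\frac12(1-r)e^{-sb}$ and $\mu=\frac12(1-r)\lambda$. Let $n_v$ be the number of nodes of $A_b$ in the subtree of $v$. We show, by induction from the leaves, that conditionally on the labels down to $v$,
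$$\mathbf E\,e^{\mu n_v}\le e^{\lambda g_v}.$$
This is clear for leaves and for $v\notin A_b$. Otherwise, use the conditional independence of the children's subtrees, the induction hypothesis, and $e^z-1\le z(1+z)$ on $[0,1]$:
$$\mathbf E\,e^{\mu n_v}\le e^\mu\prod_w\mathbf E\,e^{\lambda g_w}\le\exp\Big(\mu+\lambda\big(1+\tfrac{1-r}2\big)rg_v\Big)\le e^{\mu+(\lambda-\mu)g_v}\le e^{\lambda g_v}.$$
At the root, $\lambda g_v\le1/2$, which proves (c).

For (B.2), take $s=\theta+1/b$. Then $1-r\ge c/b$ and $e^{sb}=e\cdot e^{\theta b}$. ∎

### B.3. The Bounded Phase

Here $\theta<1/2<\alpha$. Fix $s\in(\theta,1/2)$. Choose an integer $b_0\geq1$ such that
$$\eta:=\sum_{b\ge b_0}b^2e^{-\alpha b}\le\varepsilon/2.$$

The audit runs in stages $b=b_0,b_0+1,\dots$. Stage $b$ questions the nodes of $A_b$, reusing earlier answers. It is aborted as soon as $A_b$ is found to have more than $e^{b/2}$ nodes, or to reach depth $b^2$. The audit stops after the first stage that is not aborted. Such a stage exists because the tree is finite. By the end of stage $b$, at most $3e^{b/2}$ questions have been asked.

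If the audit stops at stage $b$ without a catch, the flawed branch has left $A_b$ by depth $b^2$. By Lemma 8(a), Lemma 7 applies with $\delta=1$, the above $\eta$, and
$$U=3\sum_{b\ge b_0}b^2e^{(1/2-\alpha)b}<\infty.$$
By Lemma 8(b) and (c), we may take
$$W=3e^{b_0/2}+3\sum_{b\ge b_0}e^{(b+1)/2}\Big(2\exp\big(-ce^{(1/2-s)b}\big)+e^{sb}r^{b^2}\Big)<\infty.$$
Neither $U$ nor $W$ depends on $L$, and $S_L(\varepsilon)\le2(U+W)/\varepsilon$. ∎

### B.4. The Polynomial Phase

This argument needs only $D_1>\log k$. Define $b$ by $Le^{-\alpha b}=\varepsilon/2$, and put $M=CLb^2e^{\theta b}$. By (B.2), we can choose $C$ so that $\mathbf P(|A_b|>M)\le1/(2N)$.

The audit questions the nodes of $A_b$. If it finds that $|A_b|>M$, it questions the entire tree, which has fewer than $2N$ nodes. In that case it catches every dishonest Claimer.

Lemma 7 applies with $\delta=1$, $\eta=\varepsilon/2$, $U=M$ and $W=M+1$. Since $1+\theta/\alpha=1/\alpha$, we obtain $S_L(\varepsilon)\le CL^{1/\alpha}(\log L)^2$. ∎

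### B.5. The Exponential Phase

Suppose that $D_1\le\log k$, and fix $\kappa\in(1,e^{D_1})$. Define $\xi,\varphi,\theta$ with $\kappa$ in place of $k$. When a lemma is published, the audit keeps it with probability $\kappa/k$, using a fresh coin. Otherwise it removes the lemma and its descendants from $A_b$.

The expected number of kept children is $\kappa$, so the proofs of Lemma 8(b), (c) and (B.2) are unchanged. The proof of (a) bounds the probability that the score fails to stay positive along the flawed branch.

Run the audit of Section B.4 on this thinned set. Suppose that the score stays positive along $Y$. Then Claimer escapes only if one of at most $L$ coins on the flawed branch fails. Each of these coins is tossed after she has fixed whether the lemma is flawed.

Lemma 7 thus applies with $\delta=(\kappa/k)^L$, $\eta=\varepsilon/2$, and $U,W$ polynomial in $L$. Hence $S_L(\varepsilon)\le L^{O(1)}(k/\kappa)^L$. Letting $\kappa\uparrow e^{D_1}$ gives the upper bound. ∎

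## Appendix C. Lower Bounds in Theorem 5

### C.1. The Bounded and Exponential Phases

An audit decides on its first question without any information. Hence $\mathbf P_\chi(\text{catch})\le\mathbf E[T]$, and every strategy is shielded at stake $1$. This gives $S_L(\varepsilon)\ge1$, which settles part 1 and the case $D_1=\log k$.

Now let $\Delta=\log k-D_1>0$, and fix $\zeta\in(0,\Delta/3)$. Claimer chooses $f$ uniformly and draws all labels off the flawed branch independently from $P$. The pair $(\omega,f)$ then has probability
$$\mathbf P(\omega)\,e^{X_f}.\tag{C.1}$$
She posts if $X_f\le-(\Delta-\zeta)L$, and answers everything except $f$. By the law of large numbers, $|\chi|\to1$.

For a deterministic audit, let $A=A(\omega)$ be the set of nodes that it questions on a valid proof labeled $\omega$. A catch occurs exactly when she posts and $f\in A$. By (C.1),
$$\mathbf P_\chi(\text{catch})\le e^{-(\Delta-\zeta)L}\,\mathbf E[T].\tag{C.2}$$
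So $\chi$ is shielded at stake $e^{(\Delta-\zeta)L}$. Letting $\zeta\downarrow0$ completes part 3. ∎

### C.2. A Supply of Hiding Places

For the rest of this appendix, $1/2\le\theta<1$, so that $\alpha\le\theta$.

For a node $v$ and an integer $x\ge0$, let $\mathcal L_x(v)$ be the set of nodes $u$ at which $X_u-X_v\le-x$ holds for the first time along the path down from $v$. In particular, $\mathcal L_0(v)=\{v\}$.

**Lemma 9.** *There is $c_1>0$ such that, for all large $\ell$, the following has probability at least $1/2$ in a tree of depth $\ell$ with i.i.d. $P$ labels:*
$$|\mathcal L_x({\rm root})|\ge c_1e^{\theta x}\quad\text{for all integers }0\le x\le c_1\ell.$$

*Proof.* Extend the tree to infinite depth. We use Biggins' theorem [15, 16] in the following form: for bounded steps with $\varphi(\theta)=0$ and $\theta\varphi'(\theta)<0$, the martingale $\sum_{|v|=t}e^{\theta X_v}$ converges almost surely and in $L^1$ to a limit $H$. The number $z=\Pr(H=0)$ satisfies $z=z^k$ and $z<1$. So $H>0$ almost surely.

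Fix $s\in(\theta,1)$ and $r=e^{\varphi(s)}$. The expected number of nodes of depth $t$ with $X_v>-x$ is at most $e^{sx}r^t$. Hence $\mathcal L_x=\mathcal L_x({\rm root})$ is almost surely a finite set that meets every infinite branch.

Let $\mathcal F_x$ be generated by the labels down to $\mathcal L_x$. Given $\mathcal F_x$, the subtrees below $\mathcal L_x$ are independent copies of the whole tree. Therefore
$$H_x:=\sum_{v\in\mathcal L_x}e^{\theta X_v}=\mathbf E[H\mid\mathcal F_x].$$
This is a positive martingale with a positive limit. So, for some $c>0$, we have $\inf_xH_x\ge2c$ with probability at least $3/4$.

By (B.1), the expected contribution to $H_x$ from depths greater than $\ell$ is at most the probability that a walk of $\ell$ steps $\xi$ drawn under $R$ ends above $-x$. By Markov's inequality, this is at most $e^{(s-\theta)x}r^\ell$. For small $c_1$, the sum of these bounds over $x\le c_1\ell$ tends to zero.

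Thus, with probability at least $1/2$, depths at most $\ell$ contribute at least $c$ to every such $H_x$. Each term is at most $e^{-\theta x}$, and the claim follows with $c_1\le c$. ∎

We call a node *fertile* if the first $\ell=\lfloor L/2\rfloor$ levels below it have the property in Lemma 9.

### C.3. The Polynomial Phase

Define $b$ by $e^{\alpha b}=L/(\log L)^5$, so that $b$ is of order $\log L$. We construct a strategy with $|\chi|=1$ that is shielded at stake $cb^{-12}e^b$. This proves the lower bound in part 2. A quantity is called *negligible* if it is smaller than every inverse power of $L$, uniformly over audits.

#### Step 1: Dips

Let $m=\lceil2b/|\varphi'(\theta)|\rceil$. A word of length $m$ is a *dip* if its partial sums of $\xi$ reach $(-\infty,-b]$, and are nonpositive until they first do so. We say that the dip is *completed* at that first time.

Under $R$ the walk has negative drift. It stays nonpositive forever with positive probability, and it is below $-b$ at time $m$ with probability tending to one. So dips have $R$-probability at least $c$. The steps are bounded, so (B.1), applied at the completion time, shows that their $Q$-probability $p$ satisfies
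$$ce^{-\alpha b}\le p\le e^{-\alpha b}.$$

Let $n=\lceil(\log L)^2/p\rceil$. Divide the top of the tree into $n$ blocks of $m+1$ levels. Their total depth is $O(L/(\log L)^2)$. A word of length $m+1$ *dips* if its last $m$ letters form a dip.

#### Step 2: The strategy

The *spine* is the leftmost branch through the $n$ blocks. Let $z_j$ be a fixed sibling of the first spine node of block $j$. The subtrees of $z_1,\dots,z_n$ are disjoint.

Define a reference law $\mathbf G$ on labelings, with the following independent ingredients:

- each block of the spine has law $Q^{m+1}$, conditioned not to dip;
- each $z_j$ has a label of law $Q$;
- every other lemma has a label of law $P$.

Only $n(m+2)=o(L)$ labels are affected, so
$$d\mathbf G/d\mathbf P\le e^{o(L)}.\tag{C.3}$$

Claimer always posts, and answers everything except $f$. Let $J$ be the first block in which $Y$ dips. There is no such block with probability $(1-p)^n$, which is negligible, and she then chooses any feasible pair. Otherwise she draws a labeling from $\mathbf G$, chooses $f$ uniformly among the leaves below $z_J$, and overwrites the path to $f$ with $Y$. From block $J$ onwards, the spine is a decoy.

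A *shelter* of $z_j$ is a node $v$, at most $m$ levels below $z_j$, at which the labels read from just below $z_j$ complete a dip. No shelter lies below another. For any $v$ below $z_j$, set
$$w_v=(1-p)^{j-1}e^{X_v-X_{z_j}}.$$
Let $E$ be an event on labelings that does not depend on the labels strictly below $v$, and on which $v$ is a shelter or lies below one. Then
$$\mathbf P_\chi(J=j,\ v\text{ is flawed},\ E)=\mathbf E_{\mathbf G}[w_v;E].\tag{C.4}$$

Indeed, the first $j-1$ blocks of $Y$ fail to dip with probability $(1-p)^{j-1}$, and they then have the law prescribed by $\mathbf G$. The label of $z_j$ has law $Q$ on both sides. Each further step towards $v$ contributes a factor $1/k$ for the choice of child, and a factor $Q/P$ for its label. Finally, $E$ already implies that block $j$ dips.

#### Step 3: Counting shelters

We work under $\mathbf G$. Let $\nu_j$ be the number of shelters of $z_j$. By (B.1) and Step 1, its mean is at least $ce^{\theta b}$.

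The parent of a shelter belongs to the set $A_b$ grown from $z_j$, so $\nu_j\le k|A_b|$. By (B.2),
$$\mathbf E_{\mathbf G}[\nu_j^2]\le Cb^4e^{2\theta b},\qquad\mathbf G(\nu_j>b^4e^{\theta b})\le2e^{-cb^2}.$$

Shelters have depth at most $L/2$, and the fertility of a node is independent of its being a shelter. By Lemma 9, the number of fertile shelters of $z_j$ also has mean at least $ce^{\theta b}$. By the Paley–Zygmund inequality, it exceeds $ce^{\theta b}$ with probability at least $cb^{-4}$.

These events are independent over $j$, and $1/p\ge e^{\alpha b}$. A union bound and a Chernoff bound now show that the following event $\mathcal G$ fails with negligible probability:

- every $z_j$ has at most $b^4e^{\theta b}$ shelters;
- the nodes $z_j$ with $j\le1/p$ have, in total, at least $M_0:=c_2b^{-4}e^b$ fertile shelters.

Here $c_2>0$ is a small constant.

#### Step 4: What an audit wins

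Fix a deterministic audit that asks at least one question, so that $\mathbf E[T]\ge1$. Define $A(\omega)$ as in Section C.1. Under $\mathbf P$ and $\mathbf G$ we write $T=|A|$. Put
$$\Phi=\mathbf E_{\mathbf G}\big[\min(T,e^b)\big].$$

When $J$ exists, a catch requires that the shelter on the flawed branch belong to $A$. The event that $v$ is a shelter in $A$ does not depend on the labels strictly below $v$. Shelters have $w_v\le e^{-b}$. Let $Z$ be the total weight of all shelters. By (C.4),
$$\mathbf P_\chi(\text{catch})\le(1-p)^n+\mathbf E_{\mathbf G}\big[\min(Z,Te^{-b})\big].$$

On $\mathcal G$ we have $Z\le b^4e^{\theta b}e^{-b}/p\le Cb^4$. In all cases $Z\le nk^m=L^{O(1)}$. Therefore
$$\mathbf P_\chi(\text{catch})\le Cb^4e^{-b}\,\Phi+\text{negligible}.\tag{C.5}$$

#### Step 5: What an audit loses

Let $V_x$ be the union of the sets $\mathcal L_x(v)$ over all shelters $v$ of the nodes $z_j$ with $j\le1/p$. It has the following properties.

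- No element of $V_x$ lies below another, and membership of $u$ depends only on the labels along the path to $u$.
- Every $u\in V_x$ has $w_u\ge ce^{-b-x}$, because the steps are bounded and $(1-p)^{1/p}\ge1/4$.
- On $\mathcal G$, we have $|V_x|\ge c_1M_0e^{\theta x}$ for all $x\le c_1\ell$.

Let $x(t)$ be the least integer $x\ge0$ with $c_1M_0e^{\theta x}\ge2t$. For a small constant $c_3>0$, we have $x(t)\le c_1\ell$ whenever $t\le e^{c_3L}$.

If a flawed node $u$ is not in $A$, there is no catch and the audit asks exactly $|A|$ questions. The event
$$\{u\notin A,\ |A|=t,\ u\in V_{x(t)}\}$$
does not depend on the labels strictly below $u$, since on this event the audit never sees them. At most one element of $V_{x(t)}$ is flawed. Summing (C.4) over $u$ and $t$ therefore gives
$$\mathbf E_\chi[T;\ \text{no catch}]\ge\mathbf E_{\mathbf G}\Big[T\sum_{u\in V_{x(T)}\setminus A}w_u\Big].$$

On $\mathcal G\cap\{T\le e^{c_3L}\}$, at least half of $V_{x(T)}$ lies outside $A$. The inner sum is then at least $cb^{-4}e^{-\alpha x(T)}$.

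We now use $\alpha\le\theta$. By the minimality of $x(T)$,
$$Te^{-\alpha x(T)}\ge Te^{-\theta x(T)}\ge c\min(T,M_0)\ge cb^{-4}\min(T,e^b).$$
Hence
$$\mathbf E_\chi[T;\ \text{no catch}]\ge cb^{-8}\Phi-e^b\,\mathbf G(\mathcal G^c)-e^b\,\mathbf G(T>e^{c_3L}).\tag{C.6}$$

#### Step 6: Comparison

The second term in (C.6) is negligible. By (C.3) and Markov's inequality, the third is at most $e^{o(L)-c_3L}\,\mathbf E[T]$ in absolute value.

Take $S=cb^{-12}e^b$ with $c$ small enough. This stake is polynomial in $L$. Combining (C.5), (C.6) and $\mathbf E[T]\ge1$, we get
$$S\,\mathbf P_\chi(\text{catch})-\mathbf E_\chi[T;\ \text{no catch}]\le o(1)\,\mathbf E[T],$$
uniformly over audits. So $\chi$ is shielded for large $L$. This completes the proof of Theorem 5. ∎

## Appendix D. Proof of Proposition 6

**Part 1.** Let $W$ be the expected number of questions put to an honest Claimer. She receives at least $W$ on average. Each skeptic has a nonnegative equilibrium payoff, and there is no subsidy. So the expected transfer to a dishonest Claimer is at most $-W$.

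Her equilibrium payoff $u$ is nonnegative, since she may decline to post. Thus
$$0\le u\le Ba-W.\tag{D.1}$$
Reaching the machine level takes at least $L+1$ questions, so Markov's inequality gives the second assertion.

**Part 2.** The upper bounds carry over, because Theorem 4 covers every strategy of Claimer.

Suppose that $\chi$ is shielded and $|\chi|=1$. In the profile from the proof of Theorem 4(1), the dishonest Claimer obtains $B$. She cannot obtain more against passive skeptics. The profile is therefore an equilibrium of the full game, with $a=1$. This gives all the lower bounds except the one for $\Delta=\log k-D_1>0$.

In that case, fix $\zeta\in(0,\Delta/3)$ and let $S\le e^{(\Delta-3\zeta)L}$. Take any equilibrium; one exists because the game is finite. The skeptics' strategies and the prescribed messages define an audit with $\mathbf E[T]=W\le B$.

The sum of $t\,\mathbf P(T>t)$ over all powers of two $t$ is at most $2W$. So, for large $L$, there is a power of two $t$ with
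$$e^{(\Delta-3\zeta)L}\le t\le e^{(\Delta-2\zeta)L},\qquad t\,\mathbf P(T>t)\le\frac{2B}{\zeta L}.$$

Consider the following deviation. Claimer draws $(\omega,f)$ as in (C.1). She posts if
$$X_f\le-(\Delta-\zeta)L\qquad\text{and}\qquad Z':=\sum_{|v|=L}e^{X_v}\le\sqrt L.$$
She sends the prescribed messages, and answers until she is asked $f$ or a $(t+1)$-th question.

Given $f$ and $Y$, the mean of $Z'$ is at most $\sum_{i=0}^L e^{\xi(Y_1)+\dots+\xi(Y_i)}$. The walk in the exponent has negative drift, so this is a partial sum of an almost surely convergent series. Hence $Z'$ is tight, and she posts with probability $1-o(1)$.

By (C.1), $Z'$ is the density of her labeling with respect to $\mathbf P$. The probability that she posts and faces more than $t$ questions is thus at most $\sqrt L\,\mathbf P(T>t)$. The probability that she posts and is asked $f$ is bounded by (C.2).

If she posts and neither event occurs, she obtains at least $B$. If one of them occurs, she falls short of $B$ by at most $B+S+t\le3t$. Therefore
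$$u\ge B-o(1)-3t\Big(\sqrt L\,\mathbf P(T>t)+Be^{-(\Delta-\zeta)L}\Big)=B-o(1).$$
By (D.1), $a\to1$, uniformly over admissible mechanisms and their equilibria. Letting $\zeta\downarrow0$ gives the lower bound. ∎
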